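\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage{cite}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\title{A Short Proof of the Spectral Threshold Theorem for Factor Agreement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A low-rank positive semidefinite (PSD) matrix can be fitted with two factors tied by a quadratic penalty. A theorem of Hu bounds the distance between these factors under a spectral margin, and determines exactly when strong convexity of the loss lowers the required penalty. We give a simpler proof of the whole theorem. The criterion for a lower threshold says that the midpoint of the factors sends no nonzero vector into a top eigenspace. In this form it follows from one matrix multiplication and one rank-one test matrix. The classification of a nullspace, on which the original proof rests, is not needed. The distance bound uses a single subgradient inequality for the loss. We also include a compact proof of Hu's classification of binary observation masks.
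\end{abstract}

\section{Introduction}
\label{sec:introduction}
Kernel and metric learning often call for a PSD matrix of small rank. Writing this matrix as $XX^\top$ with $X\in\mathbb R^{n\times r}$ turns a convex loss $f$ and a regularizer $h$ into the nonconvex objective
\begin{equation}
\label{eq:symmetric}
\Phi(X)=f(XX^\top)+h(X).
\end{equation}
To obtain convex subproblems, one can let the two copies of $X$ vary separately and charge for their difference:
\begin{equation}
\label{eq:split}
F_\gamma(X,Y)=f(XY^\top)+\tfrac{h(X)+h(Y)}2+\tfrac\gamma2\|X-Y\|_F^2 .
\end{equation}
How large must $\gamma$ be for a critical pair to have $X=Y$? When does curvature of $f$ permit a smaller value?

The main spectral theorem of Hu~\cite[Theorem~1]{hu} gives a sufficient threshold and characterizes the pairs at which curvature strictly lowers it. Section~\ref{sec:spectral} restates this result as Theorem~\ref{thm:main} and proves it under the same hypotheses. The only tools are the subgradient inequality and the Rayleigh principle.

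The simplification lies in the characterization. Let $U$ be the midpoint of the factors and $E$ the top eigenspace of the symmetrized loss subgradient. One must decide whether $HU^\top=UH^\top$ has a nonzero solution $H$ with columns in $E$. The original proof sets aside rank-deficient $U$, finds all solutions of the equation, and then looks among them for one with columns in $E$. We do not solve the equation. Multiplying it by a matrix $N$ with kernel $E$ erases the left side and leaves
\[
NUH^\top=0 .
\]
Thus $U$ maps each row of $H$ into $E$, and a nonzero row already violates the criterion.

Section~\ref{sec:masks} treats the classification of observation masks from the same paper. There our proof keeps the original outline and shortens two steps. Appendix~\ref{app:size} uses the multiplication above to estimate the size of the spectral gain.

\section{Related Work}
\label{sec:related}

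\paragraph{Finite penalties that force agreement.}
The single-factor model goes back to Burer and Monteiro~\cite{bm}. For symmetric nonnegative factorization, Zhu et al.~\cite{zhu} prove agreement by subtracting the two stationarity equations and pairing the result with $X-Y$. We use their device, as does~\cite{hu}. Hu and Kwok~\cite{hukwok} study exactness of the penalty in low-rank semidefinite programming. Yang et al.~\cite{yang} allow linear measurements and a weakly convex regularizer, and Liu et al.~\cite{liu} treat masked nonnegative factorization. These works give sufficient conditions for agreement.

\paragraph{The refined threshold.}
Both theorems below are due to Hu~\cite{hu}. The only earlier proof of Theorem~\ref{thm:main} that we know is in Appendix~E of that paper. From it we keep the Rayleigh reduction to a common null direction and the averaging of subgradients at equal factors. Our rank-one test matrix is the common form of the two used there. Our expansion of the residual difference about the midpoint parallels Hu's expansion of the residual sum. For symmetric gradients the corresponding stationarity equations appear in~\cite[Section~5]{humetric}. The new step is the multiplication by $N$.

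\paragraph{Binary PSD matrices.}
The block structure of PSD matrices with entries in $\{0,1\}$ is well known; see Letchford and S{\o}rensen~\cite{ls}. Section~\ref{sec:masks} derives it from the standard three-index test vector associated with triangle inequalities.

\section{Model and Spectral Threshold}
\label{sec:spectral}
Inner products and adjoints are those of the Frobenius norm. For $\sigma\ge0$, a function $g$ is $\sigma$-strongly convex if $g-\frac\sigma2\|\cdot\|_F^2$ is convex. Each $Q\in\partial g(V)$ then satisfies, for all $V'$,
\begin{equation}
\label{eq:subgradient}
g(V')\ge g(V)+\langle Q,V'-V\rangle+\tfrac\sigma2\|V'-V\|_F^2 .
\end{equation}

Fix $X,Y\in\mathbb R^{n\times r}$ and write
\[
U=\tfrac12(X+Y),\qquad D=X-Y,\qquad Z=XY^\top .
\]
Choose $G\in\partial f(Z)$, $H_X\in\partial h(X)$ and $H_Y\in\partial h(Y)$. The residuals of \eqref{eq:split} are
\begin{equation}
\label{eq:residuals}
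\begin{aligned}
e_X&=GY+\gamma D+\tfrac12H_X,\\
e_Y&=G^\top X-\gamma D+\tfrac12H_Y .
\end{aligned}
\end{equation}
The pair is \emph{jointly critical} when both vanish. As in~\cite{hu}, a factor $V$ is \emph{critical} for \eqref{eq:symmetric} when $0\in2QV+\partial h(V)$ for a symmetric $Q\in\partial f(VV^\top)$.

Let $S=(G+G^\top)/2$, and let $E$ be the eigenspace of $S$ for $\lambda_{\max}(S)$. On $\mathbb R^{n\times r}$ define $\mathcal S[H]=SH$ and $L_UH=HU^\top-UH^\top$. Expanding the products gives $L_UD=Z-Z^\top$.

\begin{theorem}[Agreement and strict improvement; Hu~\cite{hu}]
\label{thm:main}
Let $\sigma_f,\sigma_h\ge0$. Suppose $f:\mathbb R^{n\times n}\to\mathbb R$ is $\sigma_f$-strongly convex and invariant under transposition, and $h$ is proper, closed and $\sigma_h$-strongly convex. Define
\[
\kappa_U=\lambda_{\max}\bigl(\mathcal S-\tfrac{\sigma_f}2L_U^*L_U\bigr),
\quad m=2\gamma+\tfrac{\sigma_h}2-\kappa_U .
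\]
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=2pt]
\item If $m>0$, then $\|X-Y\|_F\le\|e_X-e_Y\|_F/m$. If moreover $e_X=e_Y=0$, then $X=Y$ and this factor is critical for $\Phi$.
\item In all cases $\kappa_U\le\lambda_{\max}(S)$. When $\sigma_f>0$, the inequality is strict if and only if
\begin{equation}
\label{eq:criterion}
\rank U=r\quad\text{and}\quad E\cap\range U=\{0\}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Substituting $X=U+D/2$ and $Y=U-D/2$ in \eqref{eq:residuals} gives
\[
e_X-e_Y=(G-G^\top)U+(2\gamma I-S)D+\tfrac12(H_X-H_Y).
\]
Since $f(Z^\top)=f(Z)$, inequality \eqref{eq:subgradient} from $Z$ to $Z^\top$ gives
\[
\langle D,(G-G^\top)U\rangle=\langle G,L_UD\rangle
\ge\tfrac{\sigma_f}2\|L_UD\|_F^2 .
\]
Adding \eqref{eq:subgradient} for $h$ in the two directions between $X$ and $Y$ gives $\langle D,H_X-H_Y\rangle\ge\sigma_h\|D\|_F^2$. By the definition of $\kappa_U$, therefore,
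\[
\langle D,e_X-e_Y\rangle\ge m\|D\|_F^2 ,
\]
and Cauchy--Schwarz proves the bound.

If both residuals vanish, then $X=Y=U$ and $Z=Z^\top$. The convex set $\partial f(Z)$ is then invariant under transposition, so it contains $S$. Also $\bar H=(H_X+H_Y)/2$ lies in $\partial h(U)$. Criticality is the equation $0=e_X+e_Y=2SU+\bar H$.

(b) The matrix $N=\lambda_{\max}(S)I-S$ is PSD with kernel $E\ne\{0\}$. By the Rayleigh principle,
\begin{equation}
\label{eq:gap}
\begin{aligned}
&\lambda_{\max}(S)-\kappa_U\\
&\quad=\min_{\|H\|_F=1}
\bigl\{\langle H,NH\rangle+\tfrac{\sigma_f}2\|L_UH\|_F^2\bigr\}\ge0 .
\end{aligned}
\end{equation}
For $\sigma_f>0$ the minimum is zero exactly when
\begin{equation}
\label{eq:matrix-witness}
NH=0\ \text{ and }\ HU^\top=UH^\top\quad\text{for some }H\ne0 .
\end{equation}
By the definitions of rank and range, \eqref{eq:criterion} fails exactly when
\begin{equation}
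\label{eq:vector-witness}
Ua\in E\quad\text{for some }a\ne0 .
\end{equation}
If \eqref{eq:matrix-witness} holds, then $NUH^\top=NHU^\top=0$, so any nonzero column $a$ of $H^\top$ satisfies \eqref{eq:vector-witness}. If \eqref{eq:vector-witness} holds, then $Ua$ is a multiple, possibly zero, of some nonzero $v\in E$. The matrix $H=va^\top$ satisfies \eqref{eq:matrix-witness}, because $Nv=0$ and $HU^\top=v(Ua)^\top$ is symmetric.
\end{proof}

\paragraph{Comparison of the two proofs.}
After reaching \eqref{eq:matrix-witness}, the proof in~\cite{hu} branches on the rank of $U$. At full column rank it establishes the auxiliary result
\[
\ker L_U=\{UC:C=C^\top\}.
\]
This takes a projection onto the complement of $\range U$, a cancellation of $U^\top$ to obtain $H=UC$, and a further cancellation in $U(C-C^\top)U^\top=0$. The resulting kernel is then compared with $E$. In the proof above, the identity $NUH^\top=NHU^\top=0$ replaces all these steps. Nothing is cancelled, so one argument serves every rank.

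The saving in (a) is smaller. The earlier proof expands a product identity containing $DD^\top$, transfers the subgradient from $Z$ to $Z^\top$, and applies strong monotonicity of $\partial f$. We make a linear substitution and use \eqref{eq:subgradient} for $f$ once.

\section{Binary Masks That Force Agreement}
\label{sec:masks}
Now take $h=0$, $\gamma>0$ and
\[
f(Z)=\tfrac12\sum_{i,j}w_{ij}(Z_{ij}-A_{ij})^2 ,
\]
where the target $A$ and the mask $W\in\{0,1\}^{n\times n}$ are symmetric. The residuals \eqref{eq:residuals} are the two partial gradients of $F_\gamma$, with $G=W\odot(XY^\top-A)$ and $\odot$ the entrywise product.

\begin{theorem}[Classification of masks; Hu~{\cite[Theorem~6]{hu}}]
\label{thm:masks}
For each width $r\ge1$ the following are equivalent.
\begin{enumerate}[label=(\arabic*),leftmargin=*,itemsep=0pt]
\item All critical pairs of $F_\gamma$ have $X=Y$, for all $A\succeq0$ and all $\gamma>0$.
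\item $W\succeq0$.
\item After relabeling the indices, $W$ is a direct sum of all-ones blocks and possibly a zero block.
\end{enumerate}
Moreover, for $t>0$ the target $A=t\mathbf1\mathbf1^\top$ has an unequal critical pair whenever $0<2\gamma<-t\lambda_{\min}(W)$.
\end{theorem}

Thus a mask with full diagonal qualifies exactly when its graph is a disjoint union of cliques, and a mask with zero diagonal qualifies only when it is zero. For a mask that does not qualify, a large $t$ defeats any given penalty.

\begin{proof}
We begin with the last assertion, which gives (1)$\Rightarrow$(2). Fix a unit vector $c\in\mathbb R^r$ and put $X=-Y=pc^\top$ for $p\in\mathbb R^n$. The objective becomes
\[
\varphi(p)=\tfrac12\sum_{i,j}w_{ij}(p_ip_j+t)^2+2\gamma\|p\|^2 .
\]
This function is coercive, so it has a minimizer $p$. Its Hessian $2(tW+2\gamma I)$ at the origin is not PSD, so $p\ne0$. The matrix $G=-W\odot(pp^\top+A)$ is symmetric, and
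\[
e_X=-e_Y=(2\gamma I-G)pc^\top=\tfrac12\nabla\varphi(p)c^\top=0 .
\]

For (2)$\Rightarrow$(3), suppose $w_{ij}=w_{jk}=1$, with repeated indices allowed. Testing $W$ on $b_i-b_j+b_k$, where the $b_i$ are the coordinate vectors, gives
\[
0\le w_{ii}+w_{jj}+w_{kk}-4+2w_{ik}\le2w_{ik}-1 .
\]
Hence $w_{ik}=1$. The symmetric relation $w_{ij}=1$ is thus transitive, and so is an equivalence relation on the indices of the nonzero rows. Its classes are the blocks.

For (3)$\Rightarrow$(1), a zero row of $W$ makes the same row of $e_X$ equal to that of $\gamma D$, which must then vanish. The other equations decouple by blocks, and principal submatrices of $A$ are PSD. We may therefore assume $W=\mathbf1\mathbf1^\top$. With $M=A+\gamma I\succ0$, criticality reads
\[
MY=X(Y^\top Y+\gamma I),\quad MX=Y(X^\top X+\gamma I).
\]
The equality $X^\top(MY)=(MX)^\top Y$ gives $X^\top X=Y^\top Y$. Subtraction now gives $MD+D(X^\top X+\gamma I)=0$, and pairing with $D$ forces $D=0$.
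\end{proof}

\paragraph{What is retained.}
Minimization over opposite factors and the use of equal Gram matrices are both taken from~\cite{hu}. We replace a symmetry argument for the midpoint derivatives by the identity $e_X=-e_Y$, and a Gram representation of $W$ by one test vector. These are local economies, and we claim no new method for this theorem.

\section{Conclusion}
The rank condition and the intersection condition in Theorem~\ref{thm:main} together say that the single matrix $(\lambda_{\max}(S)I-S)U$ is injective. The rows of any direction that prevents a strict gain lie in the kernel of this matrix, and any nonzero kernel vector yields such a direction of rank one. With the subgradient inequality, this observation proves the theorem for every rank of the midpoint, every multiplicity of the top eigenvalue, and nonsmooth $f$ and $h$.

\appendices
\section{The Size of the Spectral Gain}
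\label{app:size}
This appendix is not used above. It shows that the proof of Theorem~\ref{thm:main}(b) is also quantitative. Hu~\cite[Appendix~A]{hu} gives a different lower bound on the gain, in terms of an eigengap and a subspace angle.

\begin{proposition}[A two-sided estimate from an $r\times r$ matrix]
In the setting of Theorem~\ref{thm:main}, let $\sigma_f>0$ and $N=\lambda_{\max}(S)I-S$. Put $\delta=\lambda_{\max}(S)-\kappa_U$ and $\mu=\lambda_{\min}(U^\top NU)$. Then, with $\|\cdot\|_2$ the spectral norm,
\[
\delta\,\lambda_{\min}(U^\top U)\le\mu
\le\delta\bigl(\|U\|_2^2+2\|N\|_2/\sigma_f\bigr).
\]
\end{proposition}
\begin{proof}
Let $a$ be a unit eigenvector of $U^\top NU$ for $\mu$. The matrix $H=Uaa^\top$ has $L_UH=0$, $\langle H,NH\rangle=\mu$ and $\|H\|_F^2\ge\lambda_{\min}(U^\top U)$. Equation~\eqref{eq:gap} gives the first inequality.

For the second, let $H$ attain the minimum in \eqref{eq:gap} and put $R=N^{1/2}$. From $RUH^\top=RHU^\top-R(L_UH)$ we get
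\[
\sqrt\mu\le\|RUH^\top\|_F
\le\|U\|_2\|RH\|_F+\|R\|_2\|L_UH\|_F .
\]
Apply Cauchy--Schwarz, using $\|R\|_2^2=\|N\|_2$ and $\|RH\|_F^2+\frac{\sigma_f}2\|L_UH\|_F^2=\delta$.
\end{proof}

\end{document}
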